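\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Erasure Codes and the Exact Worst Case of Hoi's Algorithm for Exact Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Worst Case of Hoi's Algorithm for XSAT}
\institute{}
\maketitle

\begin{abstract}
The Exact Satisfiability problem, XSAT, asks for an assignment that makes exactly one literal
true in every clause of a CNF formula. Hoi gave a DPLL algorithm for XSAT with running time
$O(1.1674^n)$, where $n$ is the number of variables, and asked whether another measure could
give a better bound.

We show that for this algorithm no measure can lower the base, apart from rounding. Let
$\rho=1.167303\ldots$ be the real root of $x^5=x+1$. Suppose that the algorithm branches on two
overlapping 4-literal clauses whenever it has that choice, which its description permits. Then
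there are formulas on which its search tree has $\rho^{n-o(n)}$ leaves. These formulas make the
algorithm run the peeling decoder of a capacity-achieving erasure code. We also prove that,
however the choices are made, the worst-case number of leaves is at most $11\rho^n$ and at least
$\Omega(1.1298^n)$.
\end{abstract}

\section{Introduction}

Given a formula in conjunctive normal form, the Exact Satisfiability problem, XSAT, asks whether
some assignment makes exactly one literal of each clause true. The problem is NP-complete
\cite{Sch78} and has long served as a test case for branching (DPLL) algorithms. For formulas
with $n$ variables, the bound $O(1.1844^n)$ of Monien, Speckenmeyer and Vornberger \cite{MSV81}
was lowered to $O(1.1749^n)$ by Byskov, Madsen and Skjernaa \cite{BMS05}, to $O(1.1730^n)$ by
Dahll\"of \cite{D06}, and to $O(1.1674^n)$ by Hoi \cite{Hoi20}. The last step came from a
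nonstandard measure, and Hoi asked whether a different measure could improve the bound or shorten
the analysis.

The problem itself is now known to be solvable in time $2^{o(n)}$ by other methods; see Chen,
Jiang and Zhu \cite[Theorem 5.1]{CJZ26}, who build on a counting algorithm of OpenAI. This leaves
open how large the search trees of the DPLL algorithms really are, and such questions seldom have
sharp answers. Fomin, Grandoni and Kratsch \cite{FGK09} accompanied their measure and conquer
analyses with lower bounds for the same algorithms, but the bases do not meet. Eppstein
\cite{Epp06} showed that the best linear measure is tight for a system of recurrences, which need
not mean that any input follows those recurrences. We know of no earlier lower bound for Hoi's
algorithm.

In this paper, we determine the worst case of Hoi's algorithm up to a subexponential factor. The
largest branching factor in \cite{Hoi20} is $\rho=\tau(5,4)=1.167303\ldots$. It arises, among
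other places, from two 4-literal clauses with two variables in common. We construct formulas on
which every implementation that prefers such pairs to other overlapping pairs produces
$\rho^{n-o(n)}$ leaves. So no analysis of the algorithm as described can prove a smaller base.

The difficulty is that the two branches leave different numbers of variables behind. To reach
$\rho$, almost all of these leftovers must be used again, although the formula is fixed before we
know which ones survive. We treat this as communication over an erasure channel and solve it with
Luby's LT codes \cite{Lub02}.

We also prove a matching upper bound of $11\rho^n$ leaves with a new measure. The base is Hoi's.
However, the analysis in \cite{Hoi20} substitutes special branchings for the listed ones in some
subcases (its Case 2.1), whereas ours covers the listed algorithm with arbitrary choices.
Finally, a small example shows that no way of making these choices brings the base below
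$3^{1/9}>1.1298$. All our bounds concern this algorithm, and not algorithms with additional
rules.

\section{Preliminaries}

\subsection{Branching factor and vector}

The search tree of a DPLL algorithm has one internal node for each branching, with a child for
each of its two branches. An implementation may stop once it finds a solution. This only helps
the upper bound, and it never happens on the unsatisfiable formulas used for the lower bounds.

If the two branches lower a measure by $\Delta_1$ and $\Delta_0$, the branching factor
$\tau(\Delta_1,\Delta_0)$ is the positive root of $x^{-\Delta_1}+x^{-\Delta_0}=1$ \cite{Kul99}.
Thus $\rho=\tau(5,4)$ satisfies $\rho^5=\rho+1$. We put
\[
\pi=\rho^{-5},\qquad\text{so that}\qquad 1-\pi=\rho^{-4}.
\]
A vector $(\Delta_1,\Delta_0)$ is \emph{good} if $\rho^{-\Delta_1}+\rho^{-\Delta_0}\leq1$. The
set of good vectors is convex. It is also closed under exchanging the coordinates and under
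increasing them.

\subsection{Definitions}

A clause is a multiset of literals, and it may contain constants while it is being simplified.
Satisfiable always means exactly satisfiable. To \emph{link} $x=y$ is to replace the literal $x$
by $y$, and $\neg x$ by $\neg y$, everywhere. To set a subclause to $0$ is to set all its literals
to $0$. A \emph{3-clause} consists of three literals on distinct variables. We write
$t^+=\max(t,0)$, and $\mathbf 1_P$ for the indicator of a statement $P$.

\begin{definition}
A \emph{short pair} consists of two 4-literal clauses with exactly two literals in common.
\end{definition}

\begin{example}\label{ex:pair}
Take the short pair $(b\vee a\vee x\vee y)$, $(x\vee y\vee c\vee d)$, and suppose that $b,y,d$
occur nowhere else. Let $\delta=(x\vee y)$. In the branch $\delta=1$ we get $a=b=c=d=0$ and link
$y=\neg x$, so only $x$ survives. In the branch $\delta=0$ we get $x=y=0$ and link $b=\neg a$ and
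$d=\neg c$, so only $a$ and $c$ survive. The branching vector is $(5,4)$.
\end{example}

\begin{definition}
The formula $\varphi_\bot$ has a variable for each of the ten edges of $K_5$. For each vertex, it
has the clause formed by the four edges at that vertex.
\end{definition}

This formula is unsatisfiable, since it has five clauses and each variable lies in exactly two.

\subsection{A nonstandard measure}\label{sec:measure}

We identify a 3-clause with the real vector that has entry $1$ at its positive variables, $-1$ at
its negated variables and $0$ elsewhere. For a set $\mathcal F$ of 3-clauses, let $r(\mathcal F)$
be the rank of these vectors. A \emph{packing} is a set of 3-clauses no two of which share a
variable, and $\nu(\mathcal F)$ is the largest size of a packing in $\mathcal F$. For a formula
$\varphi$ with $n(\varphi)$ variables, $r(\varphi)$ and $\nu(\varphi)$ refer to its set of
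3-clauses. Our measure is
\[
\mu(\varphi)=n(\varphi)-0.08\,r(\varphi)-0.26\,\nu(\varphi).
\]
Clearly $0\leq\mu(\varphi)\leq n(\varphi)$. The measure is used only for the upper bound.

\section{Algorithm}

We restate the algorithm of \cite{Hoi20} with its line numbers. It executes the first line that
applies and then starts again from the top. Here $x,y,z,w$ are literals and $\alpha,\beta,\delta$
are subclauses.

\begin{enumerate}
\item If some clause is unsatisfiable on its own, reject.
\item Given $(1\vee\delta)$ or $(x\vee\neg x\vee\delta)$, set $\delta=0$ and drop the clause.
\item Delete a constant $0$ from a clause.
\item Given $(x)$, set $x=1$ and drop the clause.
\item Given $(x\vee y)$, link $x=\neg y$ and drop the clause.
\item If a clause contains $x$ twice, set $x=0$.
\item Given $(\alpha\vee x\vee y)$ and $(\beta\vee x\vee\neg y)$, set $x=0$.
\item Given $(\alpha\vee x\vee y)$ and $(\beta\vee\neg x\vee\neg y)$, link $x=\neg y$.
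\item Given two clauses $C\subseteq C'$, set $C'-C$ to $0$ and drop $C'$.
\item Take a variable that lies in at least three 3-clauses. If two of them have the form
$(x\vee y\vee z)$ and $(x\vee y\vee w)$, link $w=z$ and drop one. Otherwise branch on the
variable.
\item Given $(\alpha\vee x)$ and $(\beta\vee\neg x)$, apply resolution: replace every occurrence
of $x$ by $\beta$ and every occurrence of $\neg x$ by $\alpha$.
\item Consider the pairs of clauses whose intersection $\delta$ has $|\delta|\geq2$.
\begin{enumerate}
\item Suppose one such pair has the form $(x\vee\delta)$, $(\delta\vee\beta)$. If $\beta=(y)$,
link $x=y$. Otherwise replace the second clause by $(\neg x\vee\beta)$.
\item If none has that form, take any such pair $(\alpha\vee\delta)$, $(\delta\vee\beta)$ and
branch. The branch $\delta=1$ sets $\alpha$ and $\beta$ to $0$, and the other branch sets
$\delta=0$.
\end{enumerate}
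\item Branch on a variable that has at least three occurrences.
\item Solve the formula in polynomial time \cite{MSV81}.
\end{enumerate}

We read Line 9 as also removing duplicate clauses. The priority of Line 12(a) over Line 12(b) is
prescribed in \cite[Section 3]{Hoi20}. The work between two branchings is polynomial, so the
running time equals the number of leaves up to a polynomial factor.

\begin{definition}
A \emph{selection rule} is any way of making the choices that the algorithm leaves open. It may
depend on the whole history and use unlimited computation. It is \emph{short-first} if Line 12(b)
takes a short pair whenever there is one.
\end{definition}

For example, taking a pair of smallest total length is short-first. So is going through the
orientations in the order in which \cite[Lemma 3]{Hoi20} treats them.

\section{Construction of Hard Formulas}\label{sec:lower}

Our formulas consist of many copies of Example \ref{ex:pair}, in which the survivors of one copy
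are used again by others. Exactly one of $a$ and $x$ survives, so we put both into the position
of $a$ in a later copy.

The variable $c$ has no such partner. We therefore put a whole set $\Gamma$ of variables in its
position, and the copy waits until only one of them is left. Branching on the copy then either
removes that variable or leaves it for another copy. This is a step of the peeling decoder:
$\Gamma$ is a code symbol, the branch $\delta=1$ means that the symbol is received, and the branch
$\delta=0$ means that it is erased. A code with rate close to the capacity $\pi$ wastes almost no
copies and almost no variables.

\subsection{The erasure code}

A \emph{stopping set} of a family of subsets of $V$ is a set $R\subseteq V$ that meets no member
of the family in exactly one element. The next lemma is the known fact that LT codes approach
capacity \cite{Lub02,Sho06}, in a form that tolerates a few adversarial erasures. We include a
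proof, which uses the Poisson model of Darling and Norris \cite{DN05}. Write $[B]=\{1,\dots,B\}$.

\begin{lemma}\label{lem:code}
For every $0<\eta<1$ there are $\gamma>0$ and $\ell$ such that, for all large $B$, there are a
set $V$ with $|V|\leq\pi B$ and nonempty sets $\Gamma_1,\dots,\Gamma_B\subseteq V$ of size at
most $\ell$ with the following property. Let $I$ contain each $i\in[B]$ independently with
probability $\pi$. Then with probability $1-o(1)$ as $B\to\infty$, for every $W\subseteq[B]$ with
$|W|\leq\gamma B$, every stopping set $R$ of $(\Gamma_i)_{i\in I\setminus W}$ satisfies
$|V\setminus R|\geq(1-\eta)\pi B$.
\end{lemma}

\begin{proof}
Let $\theta=\eta/4$ and $|V|=M=\lfloor(1-3\theta)\pi B\rfloor$. Choose $\ell$ so that
\[
\sum_{k=1}^{\ell-1}\frac{z^k}{k}\geq-\ln(1-z)-\frac\theta4\qquad\text{for }0\leq z\leq1-\theta .
\]
Put $\omega_1=\theta$ and $\omega_k=1/(k(k-1))$ for $2\leq k\leq\ell$. Their sum $\omega$ is less
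than $1+\theta$. To draw a random set, pick $k$ with probability $\omega_k/\omega$ and then a
uniform $k$-subset of $V$.

We claim that for some $c>0$ and all large $M$, a family of at least $(1+2\theta)M$ independent
random sets has a stopping set larger than $\theta M$ with probability at most $e^{-cM}$. Adding
sets creates no new stopping sets, and a Poisson variable with mean $\omega M$ exceeds
$(1+2\theta)M$ with probability $e^{-\Omega(M)}$. So it suffices to prove the claim when the
number of sets is Poisson with mean $\omega M$. Each $k$-set is then drawn an independent Poisson
number of times, with mean $M\omega_k/\binom Mk$.

Start with $X_0=\emptyset$. Call $v\notin X_t$ \emph{released} at time $t$ if some drawn set
$\Gamma$ has $\Gamma\setminus X_t=\{v\}$, and \emph{unreleased} otherwise. If no element is
released, halt. Otherwise add the least released element $v_{t+1}$ to $X_t$ to obtain $X_{t+1}$.
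By induction, $X_t$ is disjoint from every stopping set.

Up to time $t$ we inspect only sets with at most one element outside $X_t$. An unreleased $v$
becomes released at time $t+1$ exactly when a set $\Gamma$ with
$\Gamma\setminus X_t=\{v,v_{t+1}\}$ was drawn. These sets have not been inspected, and they
differ for different $v$. Put
\[
\Lambda(t)=\sum_{k=1}^{\ell}M\omega_k\binom{t}{k-1}\Big/\binom Mk .
\]
At time $0$ the elements are independently unreleased with probability $e^{-\Lambda(0)}$. Given
the past, those unreleased at time $t$ independently stay so with probability
$e^{\Lambda(t)-\Lambda(t+1)}$. Hence, up to the halting time, the number of unreleased elements
agrees with a process $Y_t$ in which $Y_t$ is binomial with parameters $M$ and $e^{-\Lambda(t)}$.
Halting at time $t$ requires $Y_t=M-t$.

For $z=t/M\leq1-\theta$ and large $M$,
\[
\Lambda(t)=\sum_{k=1}^{\ell}k\omega_kz^{k-1}+O(1/M)\geq\theta/2-\ln(1-z).
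\]
So $M-t$ exceeds the mean of $Y_t$ by at least $\theta(1-e^{-\theta/2})M$. By Hoeffding's
inequality and a union bound over $t$, the process halts by time $(1-\theta)M$ with probability
$e^{-\Omega(M)}$. This proves the claim.

Now draw $\Gamma_1,\dots,\Gamma_B$ independently of each other and of $I$. Choose
$\gamma\leq\theta\pi/2$ so small that there are at most $e^{cM/2}$ sets $W$. With probability
$1-o(1)$ we have $|I|\geq(1-\theta/2)\pi B$, and then
$|I\setminus W|\geq(1-\theta)\pi B\geq(1+2\theta)M$ for every $W$. By the claim and a union bound
over $W$, with probability $1-o(1)$ all the stopping sets in question satisfy
$|V\setminus R|\geq(1-\theta)M\geq(1-\eta)\pi B$. By averaging, some fixed choice of
$\Gamma_1,\dots,\Gamma_B$ does at least as well.\qed
\end{proof}

\subsection{The formula}

Fix $0<\varepsilon<1$ and let $h=\lceil1/\varepsilon\rceil$. Put $\gamma_{h+1}=\varepsilon$. For
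$j=h,h-1,\dots,1$, apply Lemma \ref{lem:code} with $\eta_j=\gamma_{j+1}/2$. This gives a constant
$\gamma_j$, which we may take to be at most $\varepsilon$. For large $B$ it also gives sets
$\Gamma_{1j},\dots,\Gamma_{Bj}\subseteq V_j$. We regard $V_1,\dots,V_h$ as disjoint sets of
variables. For each \emph{row} $i\in[B]$ we add a variable $x_{i0}$, and for each row $i$ and
\emph{layer} $j\in[h]$ we add variables $x_{ij},y_{ij},b_{ij},d_{ij}$.

\begin{definition}
A \emph{state} consists of a set $R\subseteq V_1\cup\dots\cup V_h$ and, for each row $i$, a
number $t_i\in\{0,\dots,h\}$ and a variable $a_i\in\{x_{i0},\dots,x_{it_i}\}$. For $t_i<j\leq h$
let $A_{ij}=\{a_i\}\cup\{x_{ij'}:t_i<j'<j\}$. The \emph{formula of the state} consists of
$\varphi_\bot$, on variables of its own, and the following clauses for all $i$ and $t_i<j\leq h$:
\begin{align*}
P_{ij}&=(b_{ij}\vee A_{ij}\vee x_{ij}\vee y_{ij}),\\
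Q_{ij}&=(x_{ij}\vee y_{ij}\vee(\Gamma_{ij}\cap R)\vee d_{ij}),
&&\text{present only if }\Gamma_{ij}\cap R\neq\emptyset .
\end{align*}
The \emph{hard formula} $\Phi$ is the formula of the state with $R=V_1\cup\dots\cup V_h$ and all
$t_i=0$.
\end{definition}

The formula $\Phi$ is unsatisfiable and has no negated literals. Its clause lengths are bounded
in terms of $\varepsilon$, and
\begin{equation}\label{eq:size}
n(\Phi)\leq\bigl((4+\pi)h+1\bigr)B+10 .
\end{equation}
Below we identify formulas that differ only by renaming or negating variables. The lines of the
algorithm are invariant under these operations.

\begin{lemma}\label{lem:state}
None of Lines 1 to 11 and 12(a) applies to the formula of a state. Its short pairs are exactly
the pairs $P_{ij},Q_{ij}$ with $j=t_i+1$ and $|\Gamma_{ij}\cap R|=1$. If the algorithm branches
on such a pair, then each branch simplifies to the formula of a state in which $t_i$ has grown by
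one and the other rows are unchanged. The set $R$ loses the element of $\Gamma_{ij}\cap R$ in the
branch $\delta=1$, and is unchanged in the branch $\delta=0$.
\end{lemma}

\begin{proof}
Every clause consists of at least four distinct positive literals. Moreover, every clause has at
least two variables outside any other clause. For $P_{ij}$ these are $b_{ij}$ and $a_i$ when the
other clause is $Q_{ij}$, and $b_{ij}$ and $y_{ij}$ otherwise. For $Q_{ij}$ they are $d_{ij}$ and
an element of $R$ when the other clause is $P_{ij}$, and $d_{ij}$ and $y_{ij}$ otherwise. A clause
of $\varphi_\bot$ shares at most one variable with any other clause. This proves the first
statement.

The clause $P_{ij}$ has length four only if $j=t_i+1$, and $P$-clauses from different rows are
disjoint. The clause $Q_{ij}$ shares at most $x_{ij}$ with a $P$-clause other than $P_{ij}$. Two
$Q$-clauses of length four share at most one variable. This proves the second statement.

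A short pair is as in Example \ref{ex:pair}, with $a=a_i$ and $\{c\}=\Gamma_{ij}\cap R$. In both
branches, Lines 2, 3 and 5 dispose of its two clauses. Since $b_{ij},y_{ij},d_{ij}$ occur nowhere
else, the links affect other clauses only by renaming or negating a variable. The branch
$\delta=0$ deletes $x_{ij}$ from the other clauses, which gives the required state with the same
$a_i$.

The branch $\delta=1$ deletes $a_i$ and $c$, and $x_{ij}$ becomes the new $a_i$. This gives the
required state, except that other $Q$-clauses may have lost their last element of $R$. Without
indices, such a clause and its partner read
\[
(x\vee y\vee d),\qquad(b\vee A\vee x\vee y).
\]
These 3-clauses are pairwise disjoint, and all other clauses have length at least four. So the
first line that applies is Line 12(a), and it applies only to these pairs. It replaces one of the
partners by $(\neg d\vee b\vee A)$.

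Now $d$ is the only variable with both signs, and its two clauses share no other variable. No
clause contains another, and no variable lies in three 3-clauses. So Line 11 is next. It turns
both clauses into $(b\vee A\vee x\vee y)$, and Line 9 drops one copy. The net effect is to delete
$(x\vee y\vee d)$. Repeating this for the other such clauses gives the required state.\qed
\end{proof}

\subsection{Counting the leaves}

We count leaves with a random walk whose step probabilities come from the branching vector, as in
\cite{Kul99,Epp06}.

\begin{lemma}\label{lem:lower}
For large $B$, every short-first selection rule produces at least
$\frac12\rho^{(1-\varepsilon)(4+\pi)hB}$ leaves on $\Phi$.
\end{lemma}

\begin{proof}
Fix the rule, and hence the search tree. Let $\xi_{ij}$ be independent bits, each equal to $1$
with probability $\pi$. Walk down from the root. When the algorithm branches on $P_{ij},Q_{ij}$,
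follow the branch $\delta=\xi_{ij}$. Stop at the first state whose formula has no short pair. By
Lemma \ref{lem:state} the walk is well defined and reads each bit at most once. So, given the
past, each step takes the branch $\delta=1$ with probability $\pi$.

Let $R$ and $t_i$ refer to the final state. Put $J_j=\{i:t_i\geq j\}$, so that $J_0=[B]$, and put
$m_j=|V_j\setminus R|$. The walk makes $|J_j|$ steps in layer $j$, and $m_j$ of them take the
branch $\delta=1$. Thus $m_j-\pi|J_j|$ is a sum of martingale differences bounded by $1$, at most
$B$ of which are nonzero. Its second moment is at most $B$. By Chebyshev's inequality, with
probability at least $1-hB^{-1/3}$,
\begin{equation}\label{eq:mart}
m_j\leq\pi|J_j|+B^{2/3}\qquad\text{for all }j\in[h].
\end{equation}
Let $I_j=\{i:\xi_{ij}=1\}$. For large $B$, with probability at least $1/2$, both \eqref{eq:mart}
and the conclusion of Lemma \ref{lem:code} for every $I_j$ hold. Assume that this event occurs.

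The set $R\cap V_j$ is a stopping set of $(\Gamma_{ij})_{i\in I_j\cap J_{j-1}}$. To see this, let
$i\in I_j\cap J_{j-1}$. If $t_i\geq j$, then the walk took the branch $\delta=1$ at
$P_{ij},Q_{ij}$, so $\Gamma_{ij}\cap R$ is empty. If $t_i=j-1$, then $|\Gamma_{ij}\cap R|\neq1$,
because no short pair is left.

We show by induction that $|J_j|\geq(1-\gamma_{j+1})B$. This is clear for $j=0$. If it holds for
$j-1$, then Lemma \ref{lem:code} applies with $W=[B]\setminus J_{j-1}$ and gives
$m_j\geq(1-\eta_j)\pi B$. For large $B$, \eqref{eq:mart} then gives
$|J_j|\geq(1-2\eta_j)B=(1-\gamma_{j+1})B$.

In particular, $|J_j|\geq(1-\varepsilon)B$ and $m_j\geq(1-\varepsilon)\pi B$ in every layer. The
probability that the walk takes any one given path with these counts is
\[
\prod_{j=1}^h\pi^{m_j}(1-\pi)^{|J_j|-m_j}=\rho^{-\sum_j(4|J_j|+m_j)}
\leq\rho^{-(1-\varepsilon)(4+\pi)hB}.
\]
Such paths have total probability at least $1/2$, so there are at least
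$\frac12\rho^{(1-\varepsilon)(4+\pi)hB}$ of them. The subtrees below their endpoints are
disjoint, and each contains a leaf.\qed
\end{proof}

\begin{remark}
The special branchings of \cite{Hoi20} need 3-clauses, and the formula of a state has none. So
Lemma \ref{lem:lower} also holds when they are used. Splitting into connected components does not
help either, if we allow two long clauses. Add all the variables $x_{ij}$ to two fixed clauses of
$\varphi_\bot$. The parity argument still shows unsatisfiability, the proof of Lemma
\ref{lem:state} goes through, and the formula of every state is now connected.
\end{remark}

\subsection{Arbitrary selection rules}

\begin{lemma}\label{lem:any}
For every $t$ there is an unsatisfiable formula with $9t+10$ variables on which every selection
rule produces $3^t$ leaves.
\end{lemma}

\begin{proof}
Take $\varphi_\bot$ and $t$ disjoint copies of
\[
(a\vee d_1\vee x_1\vee y_1),\quad(a\vee d_2\vee x_2\vee y_2),\quad
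(x_1\vee y_1\vee x_2\vee y_2\vee u\vee v).
\]
No line before 12(b) applies. Up to symmetry, the only choice within a copy is
$\delta=(x_1\vee y_1)$. In the branch $\delta=1$ the whole copy simplifies away without
rejection. The branch $\delta=0$ leaves the isolated short pair $(a\vee d_2\vee x_2\vee y_2)$,
$(x_2\vee y_2\vee u\vee v)$, and both branches on that pair remove it. By induction, $t$ copies
and $t'$ isolated short pairs give $3^t2^{t'}$ leaves, in whatever order they are taken.\qed
\end{proof}

\section{Analysis of Algorithm}

We now prove the upper bound for an arbitrary selection rule, using the measure of Section
\ref{sec:measure}. A formula is \emph{reduced} if none of Lines 1 to 9 applies. To \emph{reduce}
a formula is to run these lines until none applies or Line 1 rejects.

\subsection{The simplification rules}

Suppose that we make some assignments and links in $\varphi$ and then reduce, reaching $\psi$
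without rejection. All the assignments and links together form a substitution $\sigma$, which
sends each variable of $\varphi$ to a constant or a literal. The variables sent to literals of
one variable form a \emph{class}. We may choose any \emph{representative} in each class. After
renaming and negating variables of $\psi$, we may assume that $\sigma$ fixes the representatives.
All other variables are \emph{removed}, and we write $U$ for their set. Then
$n(\psi)\leq n(\varphi)-|U|$.

We say that $\sigma$ \emph{respects} a clause $C$ if $\sigma(C)$, with its zeros deleted, is
$(1)$, is of the form $(z\vee\neg z)$, or is a clause of $\psi$. Every clause of $\varphi$ is
respected. Indeed, Lines 2, 4 and 5 drop a clause only when giving it one of the first two forms,
and later substitutions keep it in one of these forms. Line 9 drops a clause only when making it
equal to another.

\begin{lemma}\label{lem:sub}
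\begin{enumerate}
\item[(a)] Let $S$ be a set of variables, and choose the representatives in $S$ whenever
possible. If a respected 3-clause has a variable that is sent to a constant and has a variable
outside $S$, then it has a variable in $U\setminus S$.
\item[(b)] Let $\mathcal F$ be a set of respected 3-clauses in which at most $u$ removed
variables occur. Then $r(\psi)\geq r(\mathcal F)-u$ and $\nu(\psi)\geq\nu(\mathcal F)-u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The clauses of $\psi$ have length at least three, so the image of the clause is $(1)$ or
$(z\vee\neg z)$. Take a variable of the clause outside $S$. If it is not removed, it is the
representative $z$, and a second variable of the clause lies in its class. That class avoids $S$,
so the second variable lies in $U\setminus S$.

(b) The substitution induces a linear map on the space spanned by the variables of $\mathcal F$.
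A variable sent to $z$, to $\neg z$ or to a constant is mapped to $z$, $-z$ or $0$ respectively.
This map fixes the representatives, so its kernel has dimension at most $u$. It sends each member
of $\mathcal F$ to $0$ or to a 3-clause of $\psi$, which gives the bound on $r$. At most $u$
members of a packing meet $U$, and the others are clauses of $\psi$.\qed
\end{proof}

We shall also use the following observation. If a variable lies in at most two members of a set
of 3-clauses, then deleting those members lowers $0.08r+0.26\nu$ by at most $0.42$. If it lies in
only one member, the bound is $0.34$.

\begin{lemma}\label{lem:simp}
Let $\varphi$ be reduced. Apply one of Lines 10 to 13 and reduce, reaching $\psi$ without
rejection. Then $\mu(\psi)\leq\mu(\varphi)$. If the step was a branch, then
$\mu(\psi)\leq\mu(\varphi)-0.66$.
\end{lemma}

\begin{proof}
For links and branches, Lemma \ref{lem:sub}(b) gives $\mu(\psi)\leq\mu(\varphi)-0.66|U|$, and $U$
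is nonempty. The replacement in Line 12(a) adds no variable and keeps every 3-clause. Resolution
eliminates a variable and keeps every clause without it. That variable lies in at most two
3-clauses because Line 10 does not apply, so we gain $1$ and lose at most $0.42$. In these two
cases, apply Lemma \ref{lem:sub}(b) to the reduction that follows, with $\mathcal F$ the set of
3-clauses that were kept.\qed
\end{proof}

In the next two subsections, $\varphi$ is reduced and the algorithm branches on it. We assume that
both branches reduce without rejection, to $\psi_1$ and $\psi_0$, and we put
$\Delta_b=\mu(\varphi)-\mu(\psi_b)$. We write $\mathcal T$ for the set of 3-clauses of $\varphi$
and fix a largest packing $N\subseteq\mathcal T$.

\subsection{Line 10 of the algorithm}

\begin{lemma}\label{lem:ten}
If Line 10 branches, then $(\Delta_1,\Delta_0)$ is good.
\end{lemma}

\begin{proof}
Fix three 3-clauses containing the branching variable $x$. No simplification applied, so any two
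of them share only $x$. Their variables form a set $S$ consisting of $x$ and three pairs. Choose
representatives in $S$ whenever possible. A pair is \emph{forced} in the branch that makes the
literal of $x$ in its clause true, and there both its variables become constants. In the other
branch at least one of them is removed.

In a given branch, let $U_0$ consist of $x$, the forced pairs, and one removed variable from each
other pair. Let $g=|U\setminus U_0|$. Let $u$ be the number of members of $N$ that meet $U_0$ but
not $U\setminus U_0$. At most $g+u$ members of $N$ meet $U$, and the rank falls by at most $|U|$.
So the measure falls by at least
\[
0.92\,|U_0|+0.66\,g-0.26\,u .
\]

Call a member of $N$ that meets $S$ \emph{inner} if all its variables lie in $S$, and
\emph{outer} otherwise. There are $i\leq2$ inner members and at most seven outer ones. Allot each
outer member to a branch in which one of its variables is $x$ or belongs to a forced pair. By
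Lemma \ref{lem:sub}(a), it meets $U\setminus U_0$ in that branch. If $o_b$ members are allotted to
branch $b$, we get
\[
\Delta_b\geq0.92\,|U_0|-0.26\,i+0.66\,o_b-0.26\,o_{1-b}.
\]

Suppose $x$ has both signs in the three clauses, say twice positive. Then $|U_0|$ is $6$ in branch
1 and $5$ in branch 0. So $(\Delta_1,\Delta_0)$ is at least some point of the triangle with
corners $(5,4.08)$, $(9.62,2.26)$ and $(3.18,8.70)$.

Suppose instead that $x$ has one sign, say positive. Then $|U_0|$ is $7$ in branch 1 and $4$ in
branch 0, and we allot all outer members to branch 1. We claim that
$\Delta_0\geq3.42-0.26\,o_1$. This is clear if $i\leq1$. If $i=2$, some inner member $C$ avoids
$x$, and there are two possibilities in branch 0.
\begin{itemize}
\item The image of $C$ is a clause of $\psi_0$. We choose the three variables of $C$ as
representatives, and then $C$ is not counted in $u$.
\item Some variable of $C$ becomes a constant. Then so does the other variable of its pair, and
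$g\geq1$.
\end{itemize}
The claim follows in both cases. So $(\Delta_1,\Delta_0)$ is at least some point of the segment
from $(5.92,3.42)$ to $(10.54,1.60)$.

At each of the five points named, $\rho^{-\Delta_1}+\rho^{-\Delta_0}<0.994$. Convexity completes
the proof.\qed
\end{proof}

\subsection{Lines 12 and 13 of the algorithm}

When Line 12(b) or Line 13 is reached, each variable has only one sign, which we take to be
positive. Since Lines 9, 10 and 12(a) do not apply, we also have:
\begin{enumerate}
\item[(F1)] Each variable lies in at most two 3-clauses.
\item[(F2)] A 3-clause shares at most one variable with any other clause.
\end{enumerate}

We treat both lines together. For Line 12(b), take the two chosen clauses. For Line 13, take the
three shortest clauses containing the branching variable. In both cases the clauses consist of a
common part $\delta$ and pairwise disjoint \emph{petals} of size at least two. Let $k=|\delta|$,
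so that $k\geq2$ in Line 12(b) and $k=1$ in Line 13. Let $Z$ be the union of the petals and
$S=Z\cup\delta$, and choose representatives in $S$ whenever possible. Branch 1 sets $Z$ to $0$,
and branch 0 sets $\delta$ to $0$.

Let $p$ be the number of petals of size two. Let $\mathcal Q$ be the set of petals of size three,
and $q=|\mathcal Q|$. Then $|Z|\geq8-2p-q$ if $k\geq2$. If $k=1$, then $|Z|\geq12-2p-q$, and
$p\leq2$ by (F1).

The members of $\mathcal T$ that meet $S$ are of three kinds.
\begin{itemize}
\item The \emph{own} clauses are the chosen clauses of length three. There are $p$ of them if
$k=1$, and none if $k\geq2$.
\item The set $\mathcal A$ consists of the others that meet $Z$. By (F2), they avoid $\delta$ and
have at most one variable in each petal.
\item The set $\mathcal B$ consists of the others that meet $\delta$. By (F2), they have exactly
one variable in $S$. If $k=1$, then $\mathcal B$ is empty, by (F1) and the choice of the shortest
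clauses.
\end{itemize}
Let $E$ be the set of variables outside $S$ that are removed in branch 1, and let $e=|E|$. No
member of $\mathcal A$ lies within $Z$, because branch 1 is not rejected. So Lemma
\ref{lem:sub}(a) gives:
\begin{enumerate}
\item[(F3)] Every member of $\mathcal A$ contains a variable of $E$.
\end{enumerate}

The next lemma says that the new 3-clauses of branch 0 raise the rank, unless branch 1 removes
many variables.

\begin{lemma}\label{lem:rank}
Write $r(\mathcal T\cup\mathcal Q)=r(\mathcal T)+q-d$. Then $d\leq\min(q,(e-2)^+)$.
\end{lemma}

\begin{proof}
The number $d$ is the dimension of the space of all $\theta\in\mathbb R^{\mathcal Q}$ for which
\[
\sum_{L\in\mathcal Q}\theta_LL=\sum_{C\in\mathcal T}\lambda_CC
\]
has a solution $\lambda$. So $d\leq q$. Choose $\lambda$ as a linear function of $\theta$. Call
$v\in E$ \emph{active} if some clause containing $v$ has $\lambda_C\neq0$. The variable $v$ does
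not occur on the left, so the coefficients of the at most two clauses containing it sum to zero.
Hence at most one of them is positive, and one linear condition on $\theta$ makes $v$ inactive.

Let $\theta\neq0$. After a change of sign, $\theta_L>0$ for some $L$. Each variable of $L$ then
lies in a clause with positive coefficient. These clauses belong to $\mathcal A$, and they are
distinct by (F2). By (F3) each contains a variable of $E$, and no variable of $E$ lies in two of
them. So at least three variables are active.

If $d\geq1$ and $e\leq d+1$, then $d-1$ linear conditions suffice to leave at most two variables
active, and some $\theta\neq0$ satisfies them. This is a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:ineq}
We have $\Delta_1\geq|Z|+0.58\,e+\kappa$, where
\[
\kappa=\begin{cases}
1,\ 0.66,\ 0.58&\text{if $k=1$ and $p=0,1,2$ respectively},\\
1-0.42\cdot\mathbf 1_{\mathcal B\neq\emptyset}&\text{if }k=2,\\
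0&\text{if }k\geq3.
\end{cases}
\]
If $k\geq2$, then
\[
\Delta_0\geq k+p+0.58\cdot\mathbf 1_{\mathcal B\neq\emptyset}
+0.08\,(q-d-p\,\mathbf 1_{e\geq1})+0.26\max(-p,\,q-e).
\]
If $k=1$, then
\[
\Delta_0\geq1+0.66\,p-0.08\cdot\mathbf 1_{p\geq1}+0.08\,(q-d)+0.26\,(q-e)^+ .
\]
\end{lemma}

\begin{proof}
\emph{Branch 1.} Here $U=Z\cup E\cup(U\cap\delta)$, and $U\cap\delta$ is nonempty if $k\leq2$.
Delete from $\mathcal T$ the clauses that meet $E\cup(U\cap\delta)$. By (F3) the remaining ones
avoid $U$, so they are clauses of $\psi_1$. Each variable of $Z$ therefore contributes $1$ to
$\Delta_1$. Any other variable of $U$ contributes at least $1$, $0.66$ or $0.58$, according as it
lies in zero, one or two 3-clauses. This gives the first bound.

\emph{Branch 0.} Here $\sigma$ respects every petal. Let $Z_0$ consist of one removed variable
from each petal of size two. Write $U$ as a disjoint union $\delta\cup Z_0\cup F$ and put
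$f=|F|$. The number of variables falls by at least $k+p+f$. By Lemma \ref{lem:sub}(a), every
member of $\mathcal B$ meets $F\setminus S$. In particular, $f\geq1$ if
$\mathcal B\neq\emptyset$.

We first bound the rank. For $k\geq2$, delete from $\mathcal T\cup\mathcal Q$ the at most
$2|F\setminus S|$ clauses that meet $F\setminus S$. The remaining clauses avoid $\delta$. They can
meet $Z_0$ only if $\mathcal A\neq\emptyset$, in which case $e\geq1$. Lemma \ref{lem:sub}(b) gives
\[
r(\psi_0)-r(\varphi)\geq q-d-p\,\mathbf 1_{e\geq1}-2f .
\]
For $k=1$, the variable in $\delta$ occurs in $\mathcal T$ only if $p\geq1$. Lemma
\ref{lem:sub}(b), applied to all of $\mathcal T\cup\mathcal Q$, gives
\[
r(\psi_0)-r(\varphi)\geq q-d-p-\mathbf 1_{p\geq1}-f .
\]

We next bound the packing number in two ways. A member of $N$ that meets $\delta$ is an own clause
or lies in $\mathcal B$, so it also meets $Z_0\cup F$. Hence at most $p+f$ members meet $U$, and
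\[
\nu(\psi_0)-\nu(\varphi)\geq-p-f .
\]
Alternatively, delete from $N$ its members in $\mathcal A$, of which there are at most $e$ by
(F3). Delete also its own clause, if it has one. What remains avoids $Z$, so we can add
$\mathcal Q$ to it. Then delete the at most $f$ members that meet $F$. The resulting packing
avoids $U$, so
\[
\nu(\psi_0)-\nu(\varphi)\geq q-e-\mathbf 1_{k=1,\;p\geq1}-f .
\]
Together these give $\max(-p,q-e)-f$ for $k\geq2$, and at least $-p+(q-e)^+-f$ for $k=1$.

Adding the three contributions to $\Delta_0$ gives the stated bounds, since $f$ has total
coefficient at least $1-0.16-0.26=0.58$.\qed
\end{proof}

\begin{lemma}\label{lem:twelve}
If Line 12(b) or Line 13 branches, then $(\Delta_1,\Delta_0)$ is good.
\end{lemma}

\begin{proof}
Table \ref{tab} evaluates Lemmas \ref{lem:rank} and \ref{lem:ineq} for $k=1$, and for $k=2$ with
$\mathcal B=\emptyset$. All its vectors are good.

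In the remaining cases, let $(s,t)$ be the entry for $k=2$ with the same $p,q,e$. If $k=2$ and
$\mathcal B\neq\emptyset$, the vector is at least $(s-0.42,t+0.42)$. If $k\geq3$, it is at least
$(s-1,t+1)$. Since $s-t\geq1$, both points lie on the segment from $(s,t)$ to $(t,s)$, so they are
good.\qed
\end{proof}

\begin{table}[t]
\caption{Lower bounds on $(\Delta_1,\Delta_0)$ for $e=0,1,2,\dots$ in this order. The last vector
of each entry also holds for all larger $e$. The last column is an upper bound on
$\rho^{-\Delta_1}+\rho^{-\Delta_0}$ over the entry.}\label{tab}
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{ccc|l|l}
$k$&$p$&$q$&Vectors&Sum\\\hline
2&2&0&$(5,4)$, $(5.58,3.58)$, $(6.16,3.32)$&1\\
2&1&1&$(6,3.34)$, $(6.58,3)$, $(7.16,2.66)$&0.994\\
2&1&0&$(7,3)$, $(7.58,2.66)$&0.973\\
2&0&2&$(7,2.68)$, $(7.58,2.42)$, $(8.16,2.16)$, $(8.74,2)$&0.9993\\
2&0&1&$(8,2.34)$, $(8.58,2)$&0.9992\\
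2&0&0&$(9,2)$&0.983\\\hline
1&2&1&$(7.58,2.58)$, $(8.16,2.24)$&0.991\\
1&2&0&$(8.58,2.24)$&0.973\\
1&1&2&$(8.66,2.26)$, $(9.24,2)$, $(9.82,1.74)$, $(10.40,1.58)$&0.984\\
1&1&1&$(9.66,1.92)$, $(10.24,1.58)$&0.989\\
1&1&0&$(10.66,1.58)$&0.976\\
1&0&3&$(10,2.02)$, $(10.58,1.76)$, $(11.16,1.50)$,&\\
 & & &\quad$(11.74,1.16)$, $(12.32,1.08)$, $(12.90,1)$&0.999\\
1&0&2&$(11,1.68)$, $(11.58,1.42)$, $(12.16,1.16)$, $(12.74,1)$&0.997\\
1&0&1&$(12,1.34)$, $(12.58,1.08)$, $(13.16,1)$&0.990\\
1&0&0&$(13,1)$&0.991
\end{tabular}
\end{table}

The lemmas of this section and the previous one now give our main result.

\begin{theorem}
Let $\rho=1.167303\ldots$ be the real root of $x^5=x+1$. Hoi's algorithm, as listed in Section 3,
has the following properties.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ and all large $n$, there is an unsatisfiable formula with at
most $n$ variables on which every short-first selection rule produces at least
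$\rho^{(1-\varepsilon)n}$ leaves. The formula has no negated literals, and its clause lengths are
bounded in terms of $\varepsilon$ alone.
\item[(ii)] Every selection rule produces at most $11\rho^n$ leaves on every formula with $n$
variables.
\item[(iii)] For every selection rule, the worst-case number of leaves on formulas with at most
$n$ variables is $\Omega(3^{n/9})$.
\end{enumerate}
In particular, the worst-case number of leaves of every short-first rule is $\rho^{n-o(n)}$.
\end{theorem}

\begin{proof}
(i) We may assume $\varepsilon<1$. Take $\Phi$ with the largest $B$ for which the right side of
\eqref{eq:size} is at most $n$. Since $h\geq1/\varepsilon$, we have
$(4+\pi)hB\geq(1-\varepsilon/4)n-O(1)$. For large $n$, Lemma \ref{lem:lower} gives at least
$\rho^{(1-2\varepsilon)n}$ leaves. Now replace $\varepsilon$ by $\varepsilon/2$.

(ii) We show by induction on the recursion that a reduced formula $\varphi$ gives at most
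$11\rho^{\mu(\varphi)}$ leaves. This is clear if there are at most two leaves, since $\mu\geq0$.
Steps that do not branch are covered by Lemma \ref{lem:simp}. If exactly one branch is rejected
while it is being reduced, the same lemma gives at most $1+11\rho^{\mu-0.66}\leq11\rho^\mu$
leaves, because $11(1-\rho^{-0.66})>1$. If neither is rejected, Lemmas \ref{lem:ten} and
\ref{lem:twelve} give at most $11\rho^\mu(\rho^{-\Delta_1}+\rho^{-\Delta_0})\leq11\rho^\mu$
leaves. Finally, the input is either rejected or reduced to a formula with $\mu\leq n$.

(iii) This is Lemma \ref{lem:any}.\qed
\end{proof}

To summarise, the branching factor $\tau(5,4)$ is attained by actual formulas, and it is the exact
worst-case base of Hoi's algorithm. A smaller base requires either a change to the rules or a
selection rule that sometimes passes over a short pair. A better selection rule alone cannot go
below $3^{1/9}$. We have not determined the base of the best selection rule, and we leave it as a
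question where it lies between $3^{1/9}$ and $\rho$. It would also be interesting to know whether
erasure codes give tight examples for other measure and conquer analyses.

\end{document}
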